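# Leaky knockdowns: minimax sample sizes for linear Gaussian DAG estimation from imperfect interventions

Claude

*Autonomous unpublished manuscript*

## Abstract

A CRISPR knockdown may weaken the regulation of its target without removing it. The consistency theory of `dotears` (Xue et al., 2023) requires hard interventions, and its accuracy in simulations falls when a fraction $\pi$ of the parental variance leaks into the target. We ask how much of this loss is unavoidable. We consider centered linear Gaussian models on $p$ nodes, with standardized edge weights between $\beta$ and a constant in magnitude. The data are a large control sample and one knockdown per node, which divides the error standard deviation of its target by a fixed $\alpha>1$.

For every $\pi\in(0,1)$ and large $p$, `dotears` is inconsistent on some graph of in-degree two. Any method that reads only the target of each knockdown needs exponentially many cells in the worst case. Yet the minimax number of cells per knockdown is of order
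$$\frac{\log p}{\beta^2(\sqrt\pi-\alpha^{-2})^2+\beta^4},$$
however dense the graph. Order $\beta^{-4}\log p$ suffices even when the leak and the noise reduction are unknown and vary between genes. If the leak may also vary between edges, the minimax order for fixed $\beta$ and in-degree $d$ becomes $\sqrt{d\log p}+\log p$. Our general estimators take exponential time. We give a polynomial-time one for small leaks and a common $\alpha$.

## 1 Introduction

Perturb-seq screens knock down thousands of genes and read out the transcriptome of each perturbed cell [2]. They provide many control cells but few cells per knockdown. The knockdowns are also incomplete, so a targeted gene may keep responding to its regulators. Methods that infer a regulatory directed acyclic graph (DAG) from a screen must cope with both features.

Xue, Rao, Sankararaman and Pimentel [1] observed that a hard intervention exposes the error variance of its target. Their method, `dotears`, inserts these marginal estimates into the weighted score of Loh and Bühlmann [3] and minimizes it under the NO TEARS constraint [4]. Their consistency argument assumes hard interventions, a common noise reduction, and at least $p-1$ cells per knockdown. They also simulate two kinds of imperfect intervention. One scales all incoming edges by a common factor, and the other perturbs the weights of a nonlinear mechanism at random. In both, dense graphs suffer most. This leaves open whether the difficulty lies in the method or in the data.

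Imperfect interventions are known to identify structure from exact distributions [5, 6]. With finite samples, Varici et al. [7] recover targets and their non-intervened parents under an incoherence condition, with a sample size quartic in the degree. Zhang and Li [8] recover the graph from mean shifts, and Li [9] studies the cost of certifying one edge from variance changes. For observational data with equal error variances, upper and lower bounds appear in [10, 11, 12]. We know of no matching bounds for recovering a whole DAG from leaky interventions.

We show that the two kinds of imperfection behave differently.

1. If each knockdown scales all incoming edges by one factor, the marginal estimate breaks down, but density has no effect on the number of knockdown cells required. For weak edges, the hardest leak is the small value $\pi=\alpha^{-4}$.
2. If the factor varies between edges, every method pays for density, at the rate $\sqrt d$.

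The upper bounds need neither faithfulness nor a bound on the condition number. Their main ingredient is a counting lemma: at most $p^t$ plausible causal orders explain all but $t$ of the knockdowns.

We borrow three ideas. The variance gap created by the last parent of a node comes from the equal-variance literature [10, 11, 12]. Estimation by pairwise tests follows Le Cam and Birgé [13]. The second-moment method and the quadratic statistics behind the $\sqrt d$ rate come from signal detection in regression [14, 15].

## 2 Model

### 2.1 Formulation

Let $G$ be a DAG on $[p]$, $p\ge4$, with parent sets $\mathrm{Pa}(j)$ and weighted adjacency matrix $W_0=(W_{ij})$. Control cells follow
$$X=XW_0+\epsilon,\qquad \epsilon\sim\mathcal N\big(0,\operatorname{diag}(\sigma_1^2,\dots,\sigma_p^2)\big),$$
with unknown $\sigma_j>0$. Write $\Sigma=\operatorname{Cov}(X)$. Fix constants $\alpha>1$ and $b\ge2$, put $\tau=\alpha^{-2}$, and let $0<\beta\le1/3$ and $1\le d\le p-1$.

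**Assumption 1.** Every node has at most $d$ parents, and every edge satisfies $\beta\le|W_{ij}|\sigma_i/\sigma_j\le b$.

We call $W_{ij}\sigma_i/\sigma_j$ a standardized weight. The positive constants $c,C,p_0$ depend only on $\alpha$ and $b$. The norm $\|\cdot\|$ is the Euclidean or operator norm.

### 2.2 Interventions

We observe $n_0$ control cells and $m$ cells from a knockdown of each node, all independent. The superscript $(k)$ denotes knockdown $k$, and $(0)$ denotes the controls.

**Assumption 2 (edgewise leakage).** Knockdown $k$ changes only the equation of node $k$, to
$$X_k^{(k)}=\sum_{i\in\mathrm{Pa}(k)}\gamma_{ik}W_{ik}X_i^{(k)}+\epsilon_k/\alpha_k ,$$
where $\gamma_{ik}\in[0,1]$ and $\alpha_k\in[\alpha,\infty)$ are unknown.

**Assumption 3 (nodewise leakage with margin $\zeta\in[0,1]$).** Assumption 2 holds with $\gamma_{ik}=\sqrt{\pi_k}$ for all $i$, where $\pi_k\in[0,1]$ and $|\sqrt{\pi_k}-\alpha_k^{-2}|\ge\zeta$.

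The margin condition is empty when $\zeta=0$. The *shared model* has $\pi_k=\pi$ and $\alpha_k=\alpha$ for all $k$. It is the linear sensitivity model of [1], and $\pi=0$ gives hard interventions. Estimators may use $\alpha,b,\beta,d$ and $\zeta$.

## 3 `dotears` under leakage

This section concerns the shared model. Let
$$\omega_j=\operatorname{Var}(X_j^{(j)})=\pi\Sigma_{jj}+(\tau-\pi)\sigma_j^2 .$$
Up to a positive factor and an additive constant, the unpenalized population objective of `dotears` is
$$\mathcal L(W)=\sum_{j=1}^p\frac1{\omega_j}\sum_{k\in\{0,\dots,p\}\setminus\{j\}}\mathbb E\big(X^{(k)}-X^{(k)}W\big)_j^2 .$$
It is minimized over acyclic $W$.

### 3.1 Two leak rates are critical

Take two nodes joined by an edge, with unit variances and correlation $r$ in the controls. Knocking down one of them gives the following moments.

| Target | Variance of target | Covariance | Variance of other node |
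|---|---|---|---|
| cause | $\tau$ | $\tau r$ | $1-(1-\tau)r^2$ |
| effect | $\tau+(\pi-\tau)r^2$ | $\sqrt\pi\,r$ | $1$ |

At $\pi=\alpha^{-2}$, the variance of the target carries no information about direction. At $\pi=\alpha^{-4}$, the covariance carries none, and the rows differ only at order $r^2$.

The second rate is also where `dotears` starts to reverse weak edges. With unit error variances and weight $w$, the best forward and backward edges lower $\mathcal L(0)$ by
$$\frac{w^2(1+\tau)}{\tau+\pi w^2}\qquad\text{and}\qquad\frac{w^2(1+\sqrt\pi)^2}{\tau\,(1+\tau+(1+\pi)w^2)},$$
respectively. As $w\to0$, the ratio of backward to forward gain tends to $(1+\sqrt\pi)^2/(1+\tau)^2$.

### 3.2 The marginal estimate does not survive small leaks

**Theorem 1.** *In the shared model, suppose that*
$$\alpha^2\pi(1-\sqrt\pi)^2\,b^{2(p-3)}>p(p+2).$$
*Then there is a model satisfying Assumption 1 with $d=2$ for which no acyclic minimizer of $\mathcal L$ shares a topological order with $G$. The global minimizer of the `dotears` objective, with any vanishing penalty, is inconsistent for this model.*

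For $\alpha=4$, $b=2$ and $p=20$, a leak of $\pi=10^{-8}$ is enough. The next result shows that a better analysis of the on-target measurements would not solve the problem.

**Theorem 2.** *In the shared model with $\pi>0$, let an estimator see $\Sigma$, $\alpha$, $\pi$ and, for each $k$, the $m$ values of $X_k^{(k)}$. If it recovers $G$ with probability at least $2/3$ whenever Assumption 1 holds with $d=2$, then*
$$m\,(\pi-\alpha^{-2})^2\ge\pi^2b^{4(p-3)} .$$

The proofs are in Supplementary Material 6.1 and 6.2.

## 4 Results

### 4.1 Under nodewise leakage, density has no cost

Put $\kappa=\beta^2\zeta^2+\beta^4$.

**Theorem 3.**

*(a) Under Assumptions 1 and 3, for any $d\le p-1$, there is an estimator that recovers $G$ with probability at least $1-1/p$ whenever*
$$m\ge C\kappa^{-1}\log p,\qquad n_0\ge C\kappa^{-1}p\log p .$$

*(b) Consider the shared model with any $\pi\in[0,1]$, and put $\zeta=|\sqrt\pi-\alpha^{-2}|$. If $p\ge p_0$ and $m\le c\kappa^{-1}\log p$, then every estimator fails with probability at least $1/2$ on some model satisfying Assumption 1 with $d=1$. This holds even if the estimator is given $\Sigma$, $\alpha$ and $\pi$.*

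The control requirement in (a) has the same order as the requirement for all knockdowns together.

The difficulty is not monotone in the leak. At $\alpha=4$, the value used in [1], both $\pi=0$ and $\pi=1/2$ need order $\beta^{-2}\log p$ cells per knockdown. The leak $\pi=1/256$ needs order $\beta^{-4}\log p$.

### 4.2 Under edgewise leakage, density costs a square root

**Theorem 4.**

*(a) Under Assumptions 1 and 2, there is an estimator that recovers $G$ with probability at least $1-1/p$ whenever*
$$m\ge C\beta^{-4}\big(\sqrt{d\log p}+\log p\big),\qquad n_0\ge C\beta^{-4}p\log p .$$

*(b) If $p\ge p_0$ and*
$$m\le c\big(\sqrt{d\log p}+\beta^{-4}\log p\big),$$
*then every estimator fails with probability at least $1/2$ on some model satisfying Assumptions 1 and 2. This holds even if the estimator is given $\Sigma$ and every $\alpha_k$ equals $\alpha$.*

For fixed $\beta$ and unrestricted graphs, the minimax order thus rises from $\log p$ to $\sqrt{p\log p}$.

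### 4.3 Estimation and computation

Both upper bounds use a tournament. The controls supply a list of candidate causal orders. Two candidates are compared at every knockdown, each proposing directions in which to test the other. The candidate refuted less often wins. There can be exponentially many candidates, but at most $p^t$ are wrong about exactly $t$ knockdowns. Each of these survives its comparison with the truth with probability at most $p^{-3t}$. Supplementary Material 6.3 gives the details.

For small leaks there is a direct repair of the marginal estimate. Start with $S=\emptyset$ and repeat these steps until $S=[p]$.

1. For each $j\notin S$, regress $X_j$ on $X_S$ in the controls. Call the fitted predictor $\hat f_j$ and the residual variance $\hat v_j$.
2. In knockdown $j$, regress $X_j$ on the single covariate $\hat f_j$. Call the residual variance $\hat v'_j$.
3. Add to $S$ every $j$ whose ratio $\hat v'_j/\hat v_j$ is at least $1-\beta^2/4$ times the largest ratio.

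Finally, regress each node on all nodes from earlier rounds, using the controls. Keep the edges whose estimated standardized weight is at least $\beta/2$ in magnitude.

**Theorem 5.** *Under Assumptions 1 and 3, suppose that all $\alpha_k$ equal one unknown value and that $\pi_k\le\alpha_k^{-2}/2$. This polynomial-time procedure recovers $G$ with probability at least $1-1/p$ whenever $m\ge C\beta^{-4}\log p$ and $n_0\ge C\beta^{-4}p\log p$.*

When $\alpha^2\ge2$, this class contains $\pi=\alpha^{-4}$. The order of $m$ is then optimal for the class, by Theorem 3(b).

## 5 Discussion

Hard interventions matter greatly to the marginal estimate of [1], but much less to the information in a screen. With enough controls, logarithmically many cells per knockdown suffice without hard interventions or a common noise reduction. Under nodewise leakage, sensitivity to density is therefore a property of the estimator. Under edgewise leakage it is unavoidable in the worst case.

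The bounds in Theorem 4 match in $d$ and $p$, but not in $\beta$. The hard instance for the $\sqrt d$ term reduces the error variance while leaving every edge at or near full strength, so it does not cover knockdowns known to weaken every edge substantially. We do not know whether the general rates can be attained in polynomial time. As in the model of [1], our knockdowns do not shift means, and mean shifts would carry further information.

## 6 Supplementary Material

### 6.1 Proof of Theorem 1

Set all error variances to one. Let $H$ be the last variable of a chain on $p-3$ nodes with weights $b$. Add three nodes,
$$X_1=\epsilon_1,\qquad X_2=bH+X_1+\epsilon_2,\qquad X_3=X_2-bH+\epsilon_3 .$$
Then $\omega_1=\tau$ and $\omega_2\ge\pi b^{2(p-3)}$.

If $W$ shares a topological order with $G$, every residual in $\mathcal L(W)$ is $\epsilon_j$ plus an independent term. Hence $\mathcal L(W)\ge\mathcal L(W_0)$.

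Now delete the edge $1\to2$ from $W_0$. This raises $\mathcal L$ by $(p-1+\tau)/\omega_2\le p/(\pi b^{2(p-3)})$. We may then regress $X_1$ on $Y=X_3-X_2+bH$ without creating a cycle.

Outside knockdown 3 we have $Y=\epsilon_3$. In knockdown 3,
$$Y=\epsilon_3/\alpha-(1-\sqrt\pi)(\epsilon_1+\epsilon_2).$$
Summed over $k\ne1$, the covariance of $X_1$ and $Y$ is $-(1-\sqrt\pi)$, and the variance of $Y$ is at most $p+2$. The regression therefore lowers $\mathcal L$ by at least $\alpha^2(1-\sqrt\pi)^2/(p+2)$. By hypothesis, the resulting acyclic matrix has smaller loss than $W_0$.

The sample objective converges in probability, locally uniformly, to the population objective. Its minimizer therefore cannot converge to $W_0$. ∎

### 6.2 Proofs of the lower bounds

We use a reversible pair of nodes. Let $H$ be a sum of upstream variables, each with error variance one, and let $\epsilon_1,\epsilon_2$ be independent standard normal. The same variables are described by
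$$X_1=H+\epsilon_1,\quad X_2=H+\tfrac13X_1+\epsilon_2
\qquad\text{and by}\qquad
X_2=\tfrac43H+\epsilon_2',\quad X_1=\tfrac35H+\tfrac3{10}X_2+\epsilon_1'. \tag{1}$$
Here $\epsilon_1'=(9\epsilon_1-3\epsilon_2)/10$ and $\epsilon_2'=\epsilon_1/3+\epsilon_2$ are independent, with variances $9/10$ and $10/9$. In the second description, the standardized weights are $4/\sqrt{10}$ and $2/\sqrt{10}$ from the upstream nodes, and $1/3$ within the pair. Both descriptions respect the weight bounds of Assumption 1. Also, $\operatorname{Corr}(\epsilon_j,\epsilon_j')=3/\sqrt{10}$ for $j=1,2$.

Write $\operatorname{aff}(P,P')=\int\sqrt{dP\,dP'}$. This affinity is multiplicative over independent samples. Jensen's inequality gives $\operatorname{aff}\ge e^{-\mathrm{KL}/2}$.

**Lemma 1.** *Orient $N\ge\lfloor p/4\rfloor$ disjoint pairs of nodes independently and uniformly. Suppose the data from the two knockdowns of each pair have law $P$ or $P'$ according to its orientation, independently across pairs. Suppose all other data are independent of these data and of the orientations. If $\operatorname{aff}(P,P')\ge p^{-1/4}$ for every pair and $p\ge p_0$, then every estimator misorients some pair with probability at least $1/2$.*

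*Proof.* By Cauchy–Schwarz, the Bayes error for one pair is $\frac12\int\min(dP,dP')\ge\frac14\operatorname{aff}(P,P')^2$. The posterior is a product over pairs. The probability of complete success is thus at most $(1-p^{-1/2}/4)^N$, which tends to zero. ∎

#### 6.2.1 Proof of Theorem 2

In (1), let $H$ be the last variable of a chain on $p-2$ nodes with weights $b$ and unit error variances. Then $\operatorname{Var}(H)\ge b^{2(p-3)}$.

The two descriptions have the same $\Sigma$, and the same $\omega_k$ outside the pair. Within the pair, their values $\omega_k,\omega_k'$ differ by at most $|\pi-\tau|/9$, and both are at least $\pi\operatorname{Var}(H)$.

The divergence between $\mathcal N(0,\omega)$ and $\mathcal N(0,\omega')$ is at most $(\omega-\omega')^2/(2\omega\omega')$. The total divergence is therefore at most $m(\pi-\tau)^2/(81\pi^2b^{4(p-3)})$. Success probability $2/3$ under both models requires total variation at least $1/3$. By Pinsker's inequality, the divergence must then be at least $2/9$. ∎

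#### 6.2.2 Proof of Theorem 3(b)

Take $\lfloor p/2\rfloor$ isolated edges, with unit marginal variances and correlation $r=\beta/\sqrt{1+\beta^2}$. Either orientation has standardized weight $\beta$.

For each knockdown, the two possible covariance matrices $\Gamma,\Gamma'$ of its pair are given by the table in Section 3.1. Both have determinant $\tau(1-r^2)$ and trace at most 2, so their eigenvalues are at least $\tau/3$. Also $\|\Gamma-\Gamma'\|_F^2\le2\kappa$. The divergence per cell is at most
$$\tfrac12\operatorname{tr}\big[(\Gamma-\Gamma')(\Gamma'^{-1}-\Gamma^{-1})\big]\le9\alpha^4\kappa .$$
The affinity for one pair is thus at least $\exp(-9\alpha^4\kappa m)$. Lemma 1 applies when $m\le\log p/(36\alpha^4\kappa)$. ∎

#### 6.2.3 Proof of Theorem 4(b)

Theorem 3(b) with $\pi=\alpha^{-4}$ gives the term $\beta^{-4}\log p$. It also covers the other term when $d<2\log p$.

Assume $d\ge2\log p$, and put $n=\min(d-1,\lfloor p/2\rfloor)\ge d/2$. Since an estimator can discard cells, it suffices to treat
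$$m=\Big\lfloor\sqrt{n\log p/(8\alpha^2)}\Big\rfloor .$$
For $p\ge p_0$ we have $3\le m\le n$.

**The prior.** Take $n$ independent standard normal source nodes $R=(R_1,\dots,R_n)$. Attach $\lfloor(p-n)/2\rfloor$ randomly oriented pairs of the form (1), with $H=\sum_lR_l$. For each node in a pair, independently choose a uniform $m$-element set $J\subseteq[n]$, and put
$$w=\sqrt{(1-\tau)/m}\;\mathbf 1_J .$$
The knockdown of this node lowers its standardized weight from $R_l$ by $w_l$. It divides the error by $\alpha$ and leaves the edge within the pair unchanged. Since $w_l\le1/\sqrt3<2/\sqrt{10}$, Assumption 2 holds in both orientations.

**One knockdown against the controls.** Fix a node of a pair and an orientation. Let $U$ be the residual of that node in its control equation, divided by its error standard deviation. In the controls, $(R,U)$ is standard normal.

In the knockdown, $U=\xi/\alpha-\langle w,R\rangle$ with $\xi$ standard normal. The other structural residuals keep their law and are independent of $(R,U)$. Since $\tau+\|w\|^2=1$, the covariance of $(R,U)$ is $I+E_w$, where
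$$E_w=-\begin{pmatrix}0&w\\w^\top&0\end{pmatrix},\qquad\|E_w\|<1 .$$
Let $\ell_w$ be the likelihood ratio for one cell against the control law, and let $\mathbb E_0$ denote expectation under that law. Gaussian integration gives
$$\mathbb E_0[\ell_w\ell_{w'}]=\det(I-E_wE_{w'})^{-1/2}=(1-\langle w,w'\rangle)^{-1}.$$

Let $L(\mathbf R,\mathbf U)$ be the likelihood ratio for $m$ cells, averaged over $J$. For independent $J,J'$, put $h=|J\cap J'|$. By convexity, $-\log(1-(1-\tau)x)\le x\log(1/\tau)$ on $[0,1]$. Therefore
$$\mathbb E_0L^2=\mathbb E\big(1-(1-\tau)h/m\big)^{-m}\le\mathbb E\,\alpha^{2h}\le\Big(1+\frac{\alpha^2m}{n}\Big)^m\le e^{\alpha^2m^2/n}\le p^{1/8}.$$
The second inequality uses [17, Theorem 4]: a convex function has no larger expectation under a hypergeometric law than under the corresponding binomial law.

**One orientation against the other.** The opposite orientation has likelihood ratio $L(\mathbf R,\mathbf U')$, with the same function $L$. Under the control law, $U$ and $U'$ are independent of $R$ and have correlation $3/\sqrt{10}>0$. They are therefore independent and identically distributed given $R$ and a common Gaussian component.

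Conditioning on these, and applying Jensen's and then Hölder's inequality, gives
$$\mathbb E_0\sqrt{L(\mathbf R,\mathbf U)L(\mathbf R,\mathbf U')}\ge\big(\mathbb E_0\sqrt L\big)^2\ge\frac{(\mathbb E_0L)^3}{\mathbb E_0L^2}\ge p^{-1/8}.$$
The two knockdowns of a pair thus have affinity at least $p^{-1/4}$. In every other experiment, the conditional law of that pair given $R$ does not depend on its orientation. Lemma 1 completes the proof. ∎

### 6.3 Proofs of the upper bounds

We prove Theorems 3(a) and 4(a) together, setting $\zeta=0$ in the edgewise case. Put
$$\rho=c_1(\beta\zeta+\beta^2),\qquad\eta=c_2\rho .$$
We choose $c_1$ small, then $c_2$ small, and finally the constants in the sample sizes large. The constants $c,C$ below, and those in $O(\cdot)$ and $\asymp$, do not depend on these choices.

We use the following form of [16, Theorem 4.6.1]. Let $\hat\Gamma$ be the sample second moment of $n$ draws from $\mathcal N(0,\Gamma)$ in dimension $r$. If $n\ge r+t$, then with probability at least $1-2e^{-t}$,
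$$\|\Gamma^{-1/2}\hat\Gamma\Gamma^{-1/2}-I\|\le C\sqrt{(r+t)/n}. \tag{2}$$

**Geometry of the controls.** Let $\hat\Sigma$ be the sample second moment of the controls. Put $Z=\hat\Sigma^{-1/2}X^\top$, and let $x_j$ be column $j$ of $\hat\Sigma^{1/2}$. Then $X_j=\langle x_j,Z\rangle$.

Let $V_S=\operatorname{span}\{x_i:i\in S\}$, with orthogonal projection $\Pi_S$. For $j\notin S$, define
$$u_j(S)=\frac{(I-\Pi_S)x_j}{\|(I-\Pi_S)x_j\|},\qquad \mu_j(S)=\frac{\Pi_Sx_j}{\|(I-\Pi_S)x_j\|}.$$
If $S\subseteq T$, $j\notin T$ and $y=\Pi_Tu_j(S)$, then
$$u_j(T)=\frac{u_j(S)-y}{\sqrt{1-\|y\|^2}},\qquad \mu_j(T)=\frac{\mu_j(S)+y}{\sqrt{1-\|y\|^2}}. \tag{3}$$

**Candidates.** A candidate is a strict partial order $A$ on $[p]$, with predecessor sets $\mathrm{An}_A(j)$. Let $A_0$ be the ancestor order of $G$. A set is *$A$-ancestral* if it contains the predecessors of all its elements. Write $u_j^A=u_j(\mathrm{An}_A(j))$, and define $\mu_j^A$ likewise.

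Regress each $X_j$ on its predecessors in the controls, and standardize the coefficients using the residual standard deviations. The *fitted parents* of $j$ are the nodes whose coefficients have magnitude at least $\beta/2$.

Call $A$ *admissible* if each node has at most $d$ fitted parents and, for every $A$-ancestral $S$ and $j\notin S$:

- **(A1)** $\|\Pi_Su_j^A\|\le2\eta$;
- **(A2)** $\|(I-\Pi_S)\mu_j^A\|\ge\beta/2$, unless $\mathrm{An}_A(j)\subseteq S$.

Admissibility depends only on the controls.

**Predicted knockdowns.** Treating the controls as fixed, put
$$\Gamma_k=\operatorname{Cov}(Z^{(k)}),\qquad D_k=\Gamma_k-I,\qquad M_k=\|D_k\| .$$
For a unit vector $u$, a vector $w\perp u$ and $\nu\in[0,\tau]$, let
$$D(u,w,\nu)=-uw^\top-wu^\top+(\|w\|^2+\nu-1)uu^\top .$$
Its value at $u$ has squared norm $\|w\|^2+(\|w\|^2+\nu-1)^2$. Since $\nu\le\tau<1$,
$$c(1+\|w\|^2)\le\|D(u,w,\nu)\|\le2(1+\|w\|^2). \tag{4}$$

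With $u=u_k(S)$, define in the edgewise case
$$\mathcal D_k(S)=\{uv^\top+vu^\top:\ v\in V_{S\cup\{k\}}\}.$$
In the nodewise case use the subset
$$\mathcal D_k(S)=\{D(u,(1-\gamma)\mu_k(S),\nu):\ \gamma\in[0,1],\ \nu\in[0,\tau],\ |\gamma-\nu|\ge\zeta\}.$$
Write $\mathcal D_k^A=\mathcal D_k(\mathrm{An}_A(k))$. We say that $A$ *fits* $k$ if $\operatorname{dist}(D_k,\mathcal D_k^A)\le\rho M_k$ in operator norm.

**Lemma 2.** *With probability at least $1-2p^{-3}$ over the controls, $\|\Gamma_0-I\|\le\eta$, the order $A_0$ is admissible, and its fitted parents are the true parents. Moreover, for every $k$ there is $D_k^\circ=D(u_k^{A_0},w_k,\alpha_k^{-2})\in\mathcal D_k^{A_0}$ with*
$$\|D_k-D_k^\circ\|=O(\eta)M_k,\qquad M_k\asymp1+\|w_k\|^2 .$$
*In the edgewise case, $w_k\in V_{\mathrm{Pa}(k)}$.*

The remaining lemmas are conditional on controls with these properties. In particular, $A_0$ fits every node.

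**Lemma 3 (separation).** *Let $A$ and $B$ be admissible, and let both fit $j$. Let $S\not\ni j$ be ancestral for both. Then $\mathrm{An}_A(j)\subseteq S$ if and only if $\mathrm{An}_B(j)\subseteq S$.*

**Lemma 4 (counting).** *For each $K\subseteq[p]$, at most $|K|!$ admissible candidates fit every node outside $K$.*

**Lemma 5 (tests).** *There is a rule "$B$ refutes $A$ at $k$", using only the controls and knockdown $k$, with the following property. For each admissible $A$ and each $k$, with probability at least $1-p^{-7}$, both of the following hold:*

1. *$A$ does not refute $A_0$ at $k$;*
2. *if $A$ does not fit $k$, then $A_0$ refutes $A$ at $k$.*

*Proof of Theorems 3(a) and 4(a).* Say that $B$ *beats* $A$ if $B$ refutes $A$ at more nodes than $A$ refutes $B$. At most one admissible candidate beats all the others. Output its fitted parents, or the empty graph if there is no such candidate.

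Let $A\ne A_0$ be admissible, and suppose it fails to fit exactly $t$ nodes. Lemma 4 with $K=\emptyset$ gives $t\ge1$.

Call a node bad if the conclusion of Lemma 5 fails there. If fewer than $t/2$ nodes are bad, then $A_0$ beats $A$. Different nodes use independent samples, so the probability of at least $t/2$ bad nodes is at most
$$\binom p{\lceil t/2\rceil}p^{-7\lceil t/2\rceil}\le p^{-3t}.$$
By Lemma 4, there are at most $\binom pt\,t!\le p^t$ such candidates. The total failure probability is at most $2p^{-3}+\sum_{t\ge1}p^{-2t}\le1/p$. ∎

#### 6.3.1 Proof of Lemma 2

By (2), $\|\Gamma_0-I\|\le\eta$ with probability at least $1-p^{-3}$. Assume this event. Fix $j$, and put
$$T=\mathrm{An}_{A_0}(j),\qquad \bar\mu=\sum_iW_{ij}x_i/\sigma_j,\qquad e=x_j/\sigma_j-\bar\mu .$$
In the controls, $\langle e,Z\rangle=\epsilon_j/\sigma_j$. Hence $e^\top\Gamma_0e=1$ and $\|e\|=1+O(\eta)$.

For ancestral $S\not\ni j$, the vector $\Gamma_0e$ is orthogonal to $V_{S\cup T}$. Thus $\|\Pi_{S\cup T}e\|\le\eta\|e\|$. By definition,
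$$u_j^{A_0}=\frac{e-\Pi_Te}{\|e-\Pi_Te\|},\qquad \mu_j^{A_0}=\frac{\bar\mu+\Pi_Te}{\|e-\Pi_Te\|}. \tag{5}$$
This gives (A1) and $u_j^{A_0}=e+O(\eta)$. The residual standard deviation of node $j$ is $\sigma_j\|e-\Pi_Te\|=(1+O(\eta))\sigma_j$.

If $T\not\subseteq S$, let $i$ be the last parent of $j$ outside $S$ in a topological order. Neither $X_S$ nor any other parent of $j$ involves $\epsilon_i$. Therefore
$$\operatorname{Var}\Big(\sum_lW_{lj}X_l\,\Big|\,X_S\Big)\ge W_{ij}^2\sigma_i^2\ge\beta^2\sigma_j^2 . \tag{6}$$
It follows that $\|(I-\Pi_S)\bar\mu\|\ge\beta/\sqrt{1+\eta}$, and (5) gives (A2).

Given the predictors, the least squares error in $W_{ij}$ is centered Gaussian with variance $\sigma_j^2((\hat\Sigma_{TT})^{-1})_{ii}/n_0$. With probability at least $1-p^{-3}$, all these errors are within $C\sqrt{\log p}$ standard deviations. Moreover,
$$((\hat\Sigma_{TT})^{-1})_{ii}\le(\hat\Sigma^{-1})_{ii}\le2(\Sigma^{-1})_{ii}\le2pb^2/\sigma_i^2 .$$
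After multiplication by $\sigma_i/\sigma_j$, the errors are at most $C\sqrt{p\log p/n_0}\le\beta/4$. Since the residual standard deviations have relative error $O(\eta)$, the fitted parents are correct.

Finally, let $w=\sum_i(1-\gamma_{ij})W_{ij}x_i/\sigma_j$. Knockdown $j$ is obtained from the control equations by replacing $\epsilon_j/\sigma_j$ with $\epsilon_j/(\alpha_j\sigma_j)-\langle w,Z\rangle$. The coefficient of $\epsilon_j/\sigma_j$ in $Z$ is $\Gamma_0e$, so
$$Z^{(j)}\overset{d}{=}Z+\Gamma_0e\,\big\langle(\alpha_j^{-1}-1)e-w,\ Z\big\rangle .$$
Using $e^\top\Gamma_0w=0$, we obtain
$$\Gamma_j=\Gamma_0+\Gamma_0\big[-ew^\top-we^\top+(w^\top\Gamma_0w+\alpha_j^{-2}-1)ee^\top\big]\Gamma_0 .$$
Hence $D_j=D(u_j^{A_0},w,\alpha_j^{-2})+O(\eta)(1+\|w\|^2)$.

In the edgewise case take $w_j=w$. In the nodewise case take $w_j=(1-\sqrt{\pi_j})\mu_j^{A_0}$, which by (5) differs from $w$ by $O(\eta)(1+\|w\|)$. The remaining claims follow from (4). ∎

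#### 6.3.2 Proof of Lemma 3

Suppose that $\mathrm{An}_B(j)\subseteq S$ but $\mathrm{An}_A(j)\not\subseteq S$. Put $T=S\cup\mathrm{An}_A(j)$, which is $A$-ancestral.

By (A1) and (3), passing from $\mathrm{An}_A(j)$ to $T$ changes $u_j$ by $O(\eta)$ and $\mu_j$ by $O(\eta)(1+\|\mu_j\|)$. With $v$ or $(\gamma,\nu)$ held fixed, an element of $\mathcal D_j^A$ therefore changes by $O(\eta)$ times its norm. Here we use (4), or $\|v\|\le\|uv^\top+vu^\top\|$. The same holds when passing from $\mathrm{An}_B(j)$ to $S$.

There are thus $D\in\mathcal D_j(T)$ and $D'\in\mathcal D_j(S)$, each within $2\rho M_j$ of $D_j$. They satisfy
$$\Delta:=\|D-D'\|\le8\rho\|D'\| . \tag{7}$$

Let $u=u_j(T)$, and write $(I-\Pi_S)\mu_j(T)=qf$ with $q\ge0$ and $f$ a unit vector. By (A2) and (3), $q\ge\beta/2-2\eta\ge\beta/4$. The vectors $u,f$ and the space $V_S$ are mutually orthogonal. Put
$$t=(1+q^2)^{-1/2},\qquad s=qt\ge\beta/5 .$$
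Then $u':=u_j(S)=sf+tu$. In both cases we can write
$$D'=-u'h^\top-hu'^\top+g'u'u'^\top\quad\text{with }h\in V_S,\qquad Df=-\lambda u .$$
Consequently,
$$(D'-D)f=-sh+g's^2f+(g'st+\lambda)u . \tag{8}$$
The three terms are orthogonal, so each has norm at most $\Delta$. It follows that
$$\|D'\|\le\|h\|+|g'|\le2\Delta/s^2 . \tag{9}$$
In the edgewise case, this contradicts (7) when $c_1$ is small.

In the nodewise case, a contradiction follows once we also prove $s\zeta\|D'\|\le C\Delta$. Write
$$D=D(u,w,\nu),\qquad w=(1-\gamma)\mu_j(T),\qquad\lambda=(1-\gamma)q\ge0,\qquad g'=\|h\|^2+\nu'-1 .$$

If $\|h\|\ge2$, then $g'\ge\|h\|$. Equation (8) gives $\Delta\ge g's\ge s\|D'\|/2$, which suffices.

If $\|h\|<2$, then $|g'|\le4$ and, by (4), $c\le\|D'\|\le6$. Equations (7) and (9) give $\Delta\le1$ and $s^2\le C\Delta$. The entry $u^\top(D-D')u$ and the last term of (8) give
$$\big|\,\|w\|^2+\nu-1-g't^2\big|\le\Delta,\qquad q\,|g't^2+1-\gamma|\le\Delta .$$
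Multiply the first inequality by $s$ and the second by $t$, and add. This yields
$$s\,\big|\,\|w\|^2+\nu-\gamma\big|\le2\Delta .$$
The components of $Du$ and $D'u$ orthogonal to $u$ are $-w$ and $-th+g'stf$. Hence $\|w\|\le\Delta+\|h\|+4s\le7$, and
$$s\|w\|^2\le7(s\Delta+s\|h\|+4s^2)\le C\Delta .$$
Therefore $s\zeta\le s|\nu-\gamma|\le C\Delta$, as required. ∎

#### 6.3.3 Proof of Lemma 4

For each candidate that fits every node outside $K$, build a linear extension. Call an unplaced node available if all its predecessors have been placed. At each step, place the least available node outside $K$. If there is none, place the least available node in $K$. Record the order in which the elements of $K$ appear. There are at most $|K|!$ records, and we show that the record determines the candidate.

Let $A$ and $B$ have the same record. Suppose their extensions agree up to some step, with placed set $S$. This set is ancestral for both. By Lemma 3, they have the same available nodes outside $K$. If there is such a node, they choose the same one. Otherwise, both choose the next element of the record. By induction, the extensions coincide.

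Suppose now that $A\ne B$. Let $j$ be the first node of the common extension at which their predecessor sets differ, and let $T$ be the set of earlier nodes. By symmetry, assume $\mathrm{An}_A(j)\not\subseteq S:=\mathrm{An}_B(j)$. The orders agree on $T$, so $S$ and $T$ are ancestral for both.

Applying (A1) and (3) to $B$ gives $\|(I-\Pi_S)\mu_j(T)\|\le3\eta$. Applying (A1), (A2) and (3) to $A$ shows that the same norm is at least $\beta/2-2\eta$. This is a contradiction. ∎

#### 6.3.4 Proof of Lemma 5

Write $M=M_k$. Let $\hat D$ be the sample second moment of $Z$ in knockdown $k$, minus $I$. Lemma 2 gives $M\ge c$ and $\|\Gamma_k\|\le CM$. We define when $B$ refutes $A$, and analyze the rule when one of them is $A_0$. Each comparison uses a bounded number of concentration bounds, whose constants we choose to make the total failure probability at most $p^{-7}$.

**Nodewise case.** Let $P$ project onto $\operatorname{span}\{x_k,u_k^A,u_k^B\}$, and put $\tilde D=P\hat DP$. Say that $B$ refutes $A$ if
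$$\operatorname{dist}(\tilde D,\mathcal D_k^A)>\rho\|\tilde D\|/2 .$$
If either candidate is $A_0$, then $PD_k^\circ P=D_k^\circ$. Lemma 2 and (2), in dimension at most three, give
$$\|\tilde D-D_k\|\le C\big(\eta+\sqrt{\log p/m}\big)M\le\rho M/10 .$$
The threshold therefore lies between $0.45\rho M$ and $0.55\rho M$. If $A=A_0$, the distance is at most $0.2\rho M$. If $B=A_0$ and $A$ does not fit $k$, it is at least $0.9\rho M$.

**Edgewise case.** Define
$$u=u_k^A,\qquad Q=I-uu^\top,\qquad Q'=I-\Pi_{\mathrm{An}_A(k)\cup\{k\}} .$$
Every symmetric $D$ satisfies $D-QDQ=uv^\top+vu^\top$ with $v=Du-\frac12(u^\top Du)u$. Removing the component $Q'v=Q'Du$ from $v$ shows that
$$\operatorname{dist}(D,\mathcal D_k^A)\le\|QDQ\|+\|Q'Du\| . \tag{10}$$

Let $F$ be spanned by $u_k^B$ and the vectors $x_i$ for the fitted parents $i$ of $k$ under $B$. Let $P_1$ and $P_2$ project onto $QF$ and $Q'F$. Both have rank at most $d+1$. Let $z$ be the unit vector along $Qu_k^B$, or zero if that vector vanishes. Define
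$$\theta_1=\|P_1D_kz\|^2,\qquad\theta_2=\|P_2D_ku\|^2 .$$

If $A=A_0$, then $QD_k^\circ Q=0$ and $Q'D_k^\circ=0$. Both $\theta_i$ are therefore $O(\eta^2)M^2$.

If $B=A_0$, then $D_k^\circ=u_k^Bv^\top+v(u_k^B)^\top$ for some $v\in F$. Hence
$$QD_k^\circ z=\|Qu_k^B\|\big(Qv+\langle Qv,z\rangle z\big).$$
This vector lies in $QF$, and its norm is at least $\|Qu_k^B\|\,\|Qv\|\ge\frac12\|QD_k^\circ Q\|$. Also $Q'D_k^\circ u\in Q'F$. By (10),
$$\operatorname{dist}(D_k,\mathcal D_k^A)\le2\sqrt{\theta_1}+\sqrt{\theta_2}+O(\eta)M .$$
If $A$ does not fit $k$, it follows that $\max_i\theta_i\ge\rho^2M^2/16$.

It remains to estimate $\theta=\|y\|^2$ for $y=PD_ka$, where $a$ is a unit vector and $P$ is a projection of rank at most $d+1$. Split the cells into two groups of size $n=\lfloor m/2\rfloor$. Compute the sample versions $y+\xi_1$ and $y+\xi_2$ of $y$, and let $\hat\theta$ be their inner product.

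Regressing $PZ$ on $\langle a,Z\rangle$ shows that
$$\xi_i\overset d=(\chi/n-1)P\Gamma_ka+n^{-1}(\chi\,a^\top\Gamma_ka)^{1/2}N .$$
Here $\chi\sim\chi_n^2$, and $N$ is an independent centered Gaussian vector with covariance at most $\|\Gamma_k\|P$. For any fixed vector $h$, Gaussian and chi-square tail bounds give
$$|\langle h,\xi_i\rangle|\le CM\|h\|\sqrt{\log p/m},\qquad\|\xi_i\|\le CM\sqrt{(d+\log p)/m}.$$
Now $\hat\theta-\theta=\langle y,\xi_1\rangle+\langle y+\xi_1,\xi_2\rangle$. Conditioning on $\xi_1$ in the second term, and using the arithmetic–geometric mean inequality, we obtain
$$|\hat\theta-\theta|\le\frac\theta2+CM^2\,\frac{\sqrt{d\log p}+\log p}{m}. \tag{11}$$
By the assumption on $m$, the last term is an arbitrarily small multiple of $\rho^2M^2$.

Let $\hat M$ be one plus the larger of the sample second moments of $\langle u_k^A,Z\rangle$ and $\langle u_k^B,Z\rangle$ in knockdown $k$. Along $u_k^{A_0}$, the variance is $\|w_k\|^2+\alpha_k^{-2}+O(\eta)M$. By (2), there are constants $c_3,C_3$, depending only on $\alpha$, such that $c_3M\le\hat M\le C_3M$.

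Say that $B$ refutes $A$ if
$$\max_i\hat\theta_i>\big(\rho\hat M/(8C_3)\big)^2,$$
where $\hat\theta_1=0$ if $z=0$. The threshold lies between $c\rho^2M^2$ and $\rho^2M^2/64$. By (11), it separates the two cases above. ∎

### 6.4 Proof of Theorem 5

Let $\nu$ be the common value of $\alpha_k^{-2}$. Condition on controls with $\|\Gamma_0-I\|\le\eta$, where $\eta$ is a small multiple of $\beta^2$. For ancestral $S\not\ni j$, put
$$f_j=\mathbb E[X_j\mid X_S],\qquad\operatorname{Var}(X_j\mid X_S)=\sigma_j^2(1+v).$$
If $\mathrm{Pa}(j)\subseteq S$, then $v=0$. Otherwise $v\ge\beta^2$, by (6).

Sample and population quadratic forms in the controls agree to relative error $O(\eta)$. Hence
$$\hat v_j=(1+O(\eta))\sigma_j^2(1+v),\qquad\mathbb E(f_j-\hat f_j)^2=O(\eta)\sigma_j^2(1+v).$$

In knockdown $j$, the law of $X_S$ is unchanged. The variable $X_j-\sqrt{\pi_j}f_j$ is independent of $X_S$ and has variance $\sigma_j^2(\nu+\pi_jv)$. The population residual variance of $X_j$ on $\hat f_j$ is at least this value, and exceeds it by at most $\pi_j\mathbb E(f_j-\hat f_j)^2$. Since $\pi_j\le\nu$, the relative excess is $O(\eta)$.

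The residual sum of squares is this residual variance times a chi-square variable with $m-1$ degrees of freedom, or $m$ if $\hat f_j=0$. Therefore, with probability at least $1-p^{-4}$, the ratio $\hat v_j'/\hat v_j$ is within relative error $\beta^2/20$ of
$$\frac{\nu+\pi_jv}{1+v}.$$
This quantity equals $\nu$ if $v=0$, and is at most $(1-0.45\beta^2)\nu$ otherwise. The round thus adds exactly the nodes whose parents all lie in $S$.

The sets $S$ in a correct run are determined by $G$. A union bound over at most $p^2$ pairs $(S,j)$ shows that every round is correct with probability at least $1-p^{-2}$. The regression argument in Section 6.3.1, with $T$ the set of nodes from earlier rounds, then recovers the parents. The total failure probability is at most $p^{-2}+2p^{-3}\le1/p$. ∎
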